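\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bLo}{\mathcal{L}^{0/1}_P}

\title{On the Consistency of Nearest Neighbors\\ under Adaptive Augmentation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbing the training data is a common way to encourage robustness, but it can cost accuracy. Chowdhury and Urner proposed to scale each perturbation by the distance to the opposite class, and gave a sample size at which $1$-nearest neighbor prediction on the resulting data is accurate. We give a short, self-contained proof at exactly that sample size. When each point is replaced by a whole ball, which is the case their argument treats, the proof is one paragraph and uses only that balls with different labels are disjoint. A randomly shifted grid then handles points sampled from the balls, a case that their theorem asserts but their argument does not cover. Our loss bound is $2\epsilon$. This is also what the original proof yields, although the original statement reads $\epsilon$.
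\end{abstract}

\section{Introduction}

A classifier can be accurate on natural inputs and still change its prediction under very small perturbations \citep{Szegedy14}. One remedy is to train on perturbed copies of the data. If all perturbations have the same size, however, they may be too small where the classes are far apart and may mix the labels where the classes are close.

\citet{CU21} therefore perturb each training point within half its distance to the nearest training point of the other label. Their main theorem says that, under deterministic labels, $1$-nearest neighbor prediction remains consistent after this \emph{adaptive robust augmentation}, with a sample size governed by the \emph{margin rate} of the distribution. Their proof partitions the domain into cells, invokes a lemma on the mass of empty cells, and traces every error in an occupied cell back to the margin area through a case analysis and a series of triangle inequalities.

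In this work, we set the margin area aside at the start, for the sample points as well as for the test point. A sample point outside the margin area has a large ball. This ball contains the point's entire cell, and no ball of the other label can enter it. For a predictor trained on the balls, no further geometry is needed.

If the predictor sees only random points from the balls, a nearby sample point helps only with some probability. We show that this probability is at least a fixed multiple of the probability that the sample point and the test point share a cell of a \emph{randomly shifted grid}. The same count of cells then gives the stated sample size, including its constant.

Section~\ref{s:result} states the result and compares it with the original, including the factor $2$ that neither proof removes. Related work is discussed in Appendix~\ref{s:related}, and complete proofs are in Appendix~\ref{s:proofs}.

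\section{Formal Setup}

The definitions in this section are those of \citet{CU21}. The domain is $\X=[0,1]^d$, and $\B_r(x)$ is the open Euclidean ball in $\reals^d$ with center $x$ and radius $r$. The distribution $P$ over $\X\times\{0,1\}$ has marginal $P_\X$ and \emph{deterministic labels}: there is a Borel function $f:\X\to\{0,1\}$ with $y=f(x)$ almost surely. The binary loss of a predictor $h$ is then $\bLo(h)=P_\X[h\neq f]$. Chowdhury and Urner take $f$ to be their margin-canonical Bayes classifier. Our arguments apply to every choice of $f$.

\begin{definition}[Margin rate]
The \emph{$r$-margin area} consists of all $x\in\X$ such that $f$ is not constant on $\B_r(x)\cap\X$. Its $P_\X$-mass is the \emph{margin rate} $\Phi_P(r)$. We write $\Phi_P^{-1}(\epsilon)$ for the largest $r$ with $\Phi_P(r)\le\epsilon$.
\end{definition}

Let $S=((x_1,y_1),\dots,(x_n,y_n))$ be a sample with $y_i=f(x_i)$, and put
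\[
 \rho_i=\min\{\|x_i-x_j\| : y_j\neq y_i\},\qquad B_i=\B_{\rho_i/2}(x_i).
\]
If only one label occurs in $S$, we set $\rho_i=\sqrt d$.

\begin{definition}[Expansion and augmentation]
The \emph{$0.5$-adaptive robust expansion} of $S$ consists of all pairs $(z,y_i)$ with $z\in B_i$. The \emph{$m$-sample-$0.5$-adaptive robust augmentation} consists of the pairs $(z_i^1,y_i),\dots,(z_i^m,y_i)$ for $i\le n$, where, given $S$, the points $z_i^j$ are independent and $z_i^j$ is uniform in $B_i$.
\end{definition}

A $1$-nearest neighbor predictor returns the label of a closest ball or a closest training point, respectively. Ties may be broken in any measurable way.

\section{Nearest Neighbors on Adaptively Augmented Data}\label{s:result}

\subsection{The guarantee}

\begin{theorem}\label{thm:main}
Let $P$ have deterministic labels, let $r,\epsilon,\delta>0$, and let $S$ be an i.i.d.\ sample from $P$ of size
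\[
 n\ \ge\ \frac{3^d d^{0.5d}}{\e\, r^d\,\epsilon\,\delta}.
\]
Let $h$ be a $1$-nearest neighbor predictor on
\begin{itemize}
\item[(a)] the $0.5$-adaptive robust expansion of $S$, or
\item[(b)] an $m$-sample-$0.5$-adaptive robust augmentation of $S$, for any $m\ge1$, with or without the original points of $S$ added.
\end{itemize}
Then $\bLo(h)\le\Phi_P(r)+\epsilon$ with probability at least $1-\delta$ over the sample and the augmentation.
\end{theorem}

The choice $r=\Phi_P^{-1}(\epsilon)$ gives exactly the hypotheses and the sample size of \citet{CU21}, and a loss of at most $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ gives
\[
 \bLo(h)\le\epsilon\qquad\text{for}\qquad
 n\ge \frac{2\cdot 3^d d^{0.5d}}{\e\,\Phi_P^{-1}(\epsilon/2)^d\,\epsilon\,\delta}.
\]
In particular, the learner is consistent whenever $\Phi_P(r)\to0$ as $r\to0$.

\subsection{Comparison with the original statement}

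\paragraph{The factor $2$.}
The original theorem is printed with loss $\epsilon$ at $r=\Phi_P^{-1}(\epsilon)$. Its proof splits the errors into two cases, C1 and C2, and bounds the mass of \emph{each} by $\epsilon$. What it establishes is therefore $2\epsilon$. Theorem~\ref{thm:main} gives the printed bound if $\Phi_P(r)=0$. If $\Phi_P(r)>0$, we fall short of the printed bound by the same factor of at most $2$, and we neither prove nor refute it.

\paragraph{Balls versus sampled points.}
The original theorem is stated for (b) and proved for (a), with a remark that the proof carries over. That proof uses that $x_i$ is itself a training point, which is not so in the augmentation as defined. For example, let $d=1$, let $f$ switch from $0$ to $1$ at $0.85$, and let $r=0.45$ and $S=((0.3,0),(0.9,1))$. The point $0.4$ is outside the margin area and within $r/3$ of a sample point, so the original argument would certify it. Yet it is misclassified if the two augmented points fall near $0.05$ and $0.65$. Part (b) thus needs an argument that uses the randomness of the augmentation.

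\subsection{From balls to sampled points}\label{ss:grid}

Fix $0<r\le\sqrt d$, and let $G\subseteq\X$ be the complement of the $r$-margin area. Set
\[
 a=\frac{2r}{3\sqrt d},\qquad q=\Big(\frac{1+a}{2}\Big)^d .
\]
Tile $\reals^d$ by half-open cubes of side length $a$, and shift the tiling by a uniform vector $U\in[0,a)^d$. The coordinates of $U$ are independent, so the expected number of cells meeting $\X$ is $(1+1/a)^d$, and two points $x,x'$ share a cell with probability
\[
 K(x,x')=\prod_{k=1}^d\max\Big\{0,\ 1-\frac{|x^{(k)}-x'^{(k)}|}{a}\Big\}.
\]
We relate this product to the Euclidean distance through an elementary inequality.

\begin{lemma}\label{lem:means}
If $t_1,\dots,t_d\in[0,1)$ and $v=(\frac1d\sum_k t_k^2)^{1/2}$, then $\prod_k(1-t_k)^{1/d}\le\frac65(1-v)$.
\end{lemma}

The next lemma contains all the geometry of part (b).

\begin{lemma}\label{lem:protect}
In case (b), every $x\in G$ satisfies
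\[
 \Pr[h(x)\ne f(x)\mid S]\ \le \prod_{i:\,x_i\in G}\big(1-qK(x,x_i)\big).
\]
\end{lemma}

\begin{thebibliography}{9}

\bibitem[Bhattacharjee and Chaudhuri(2021)]{BC21}
R.~Bhattacharjee and K.~Chaudhuri. Consistent non-parametric methods for maximizing robustness. In \emph{NeurIPS}, 2021. arXiv:2102.09086.

\bibitem[Chowdhury and Urner(2021)]{CU21}
S.~Chowdhury and R.~Urner. On the (un-)avoidability of adversarial examples. arXiv:2106.13326, 2021.

\bibitem[Chowdhury and Urner(2022)]{CU22}
S.~Chowdhury and R.~Urner. Robustness should not be at odds with accuracy. In \emph{FORC}, LIPIcs 218, 5:1--5:20, 2022.

\bibitem[Rahimi and Recht(2007)]{RR07}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem[Scott(1985)]{Scott85}
D.~W.~Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. \emph{Annals of Statistics}, 13:1024--1040, 1985.

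\bibitem[Shalev-Shwartz and Ben-David(2014)]{SSBD14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Szegedy et~al.(2014)]{Szegedy14}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

\bibitem[Wang et~al.(2018)]{WJC18}
Y.~Wang, S.~Jha, and K.~Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. In \emph{ICML}, 2018. arXiv:1706.03922.

\end{thebibliography}

\appendix

\section{Related Work}\label{s:related}

The closest work is \citet{CU21}, which contains the only earlier proof that we know. The augmentation, the margin rate, the sample size, and the plan of charging errors either to the margin area or to empty cells are theirs. They also note that balls with different labels are disjoint, though their proof does not invoke this fact. The framework is developed further in \citet{CU22}. Our comments on the statement and its proof refer only to the 2021 text.

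\citet{BC21} independently argue for locally varying robustness regions, and give conditions under which non-parametric methods attain them in the limit. \citet{WJC18} make the $1$-nearest neighbor rule robust by removing training points.

Our probabilistic tools are standard. Inequality~\eqref{eq:cell} below, with $q=1$, is the calculation behind Lemma~19.2 of \citet{SSBD14}, the lemma that the original proof cites. That a randomly shifted grid produces the kernel $K$ is familiar from averaged shifted histograms \citep{Scott85} and random binning features \citep{RR07}. What we add is the shortcut in part (a) and the comparison with $K$ in Lemma~\ref{lem:protect}.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $G$ be the complement of the $r$-margin area, and let $W=P_\X[\{x\in G: h(x)\ne f(x)\}]$. Then $\bLo(h)\le\Phi_P(r)+W$. By Markov's inequality, it suffices to show
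\begin{equation}\label{eq:goal}
 \Ex[W]\le\frac{(3\sqrt d/r)^d}{\e n},
\end{equation}
since the right-hand side is at most $\epsilon\delta$. We may assume $r\le\sqrt d$, as otherwise $G$ is empty or $f$ is constant, and $W=0$. In both parts we use that, for $p\in[0,1]$ and $q\in(0,1]$,
\begin{equation}\label{eq:cell}
 p(1-qp)^n\le p\,\e^{-qpn}\le\frac1{\e qn}.
\end{equation}

\begin{proof}[Proof of part (a)]
Cut each axis into $\lfloor3\sqrt d/r\rfloor>2\sqrt d/r$ equal intervals, so that the cells have diameter less than $r/2$. If $C$ is a cell and $x_i\in G\cap C$, then $f=y_i$ on $C$, and $\rho_i\ge r$ gives $C\subseteq B_i$. The open ball $B_i$ meets no ball $B_j$ of the other label, because both radii are at most $\|x_i-x_j\|/2$. Hence $h$ is correct on all of $C$. A cell with $p=P_\X(G\cap C)$ therefore contributes at most $p(1-p)^n\le1/(\e n)$ to $\Ex[W]$. Summing over the cells gives~\eqref{eq:goal}.
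\end{proof}

\begin{proof}[Proof of part (b)]
We use the shifted grid and the constants $a,q$ of Section~\ref{ss:grid}. Let $C(x)$ be the cell of $x$, and let $p_C=P_\X(G\cap C)$, so that $\int_GK(x,x')\,dP_\X(x')=\Ex_U[p_{C(x)}]$. For $x\in G$, averaging Lemma~\ref{lem:protect} over the independent sample points and applying Jensen's inequality gives
\[
 \Pr[h(x)\ne f(x)]\le\big(1-q\,\Ex_U[p_{C(x)}]\big)^n\le\Ex_U\big[(1-q\,p_{C(x)})^n\big].
\]
We integrate over $x\in G$ and apply \eqref{eq:cell} to each cell that meets $\X$:
\[
 \Ex[W]\le\Ex_U\Big[\sum_Cp_C(1-q\,p_C)^n\Big]
 \le\frac{(1+1/a)^d}{\e qn}=\frac{(2/a)^d}{\e n}=\frac{(3\sqrt d/r)^d}{\e n}.\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{ss:grid}}

\begin{proof}[Proof of Lemma~\ref{lem:means}]
We remove the linear term from the series of $-\ln(1-t)$ by subtracting a small polynomial. Let $E(t)=t(1-t)(1-\frac58t-\frac5{16}t^2-\frac1{16}t^3)$. On $[0,1]$ we have $0\le E(t)\le t(1-t)(1-\frac58t)\le\frac9{50}<\ln\frac65$, where the cubic attains its maximum at $t=\frac25$. The series
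\[
 \chi(t)=-\ln(1-t)-E(t)=\tfrac{17}8t^2+\tfrac1{48}t^3+\tfrac{11}{80}t^5+\textstyle\sum_{j\ge6}t^j/j
\]
has nonnegative coefficients, and $\frac1d\sum_kt_k^j\ge v^j$ for every $j\ge2$ by the power mean inequality. Thus
\[
 -\frac1d\sum_k\ln(1-t_k)\ \ge\ \frac1d\sum_k\chi(t_k)\ \ge\ \chi(v)\ \ge\ -\ln(1-v)-\ln\tfrac65.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:protect}]
Consider an index $i$ with $x_i\in G$ and $g=K(x,x_i)^{1/d}>0$. (If there is none, the bound is $1$.) Then $s=\|x-x_i\|<a\sqrt d=2r/3$, and so $y_i=f(x)$. We may assume that the other label also occurs in $S$, since otherwise $h(x)=f(x)$. Let $D$ be the distance from $x$ to the nearest sample point with that other label. Then $|D-\rho_i|\le s$, and $x,x_i\in G$ gives $D\ge r$ and $r\le\rho_i\le\sqrt d$.

Every training point $z$ with the other label lies in a ball $B_j$ with $y_j\ne y_i$, so
\[
 \|z-x\|>\|x_j-x\|-\tfrac12\|x_j-x_i\|\ge\tfrac12\big(\|x_j-x\|-s\big)\ge\tfrac12(D-s).
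\]
Hence $h(x)=f(x)$ whenever the event $A_i=\{z_i^1\in\B_{(D-s)/2}(x)\}$ occurs.

The radii of $\B_{(D-s)/2}(x)$ and $B_i$ differ by at most $s$, the distance between their centers. Their intersection therefore contains a ball, centered on the segment from $x$ to $x_i$, whose diameter is the sum of the radii minus $s$. This diameter is $(D+\rho_i-3s)/2>0$, while $B_i$ has diameter $\rho_i$.

Put $v=3s/(2r)$ and $\tau=r/\rho_i\in[3a/2,\,1]$. We have $g\le1$, and Lemma~\ref{lem:means} with $t_k=|x^{(k)}-x_i^{(k)}|/a$ gives $\frac56g\le1-v$. Comparing volumes,
\[
 \Pr[A_i\mid S]^{1/d}\ \ge\ \frac{r+\rho_i-3s}{2\rho_i}
 \ =\ \frac{1-\tau}2+\tau(1-v)
 \ \ge\ \Big(\frac12+\frac\tau3\Big)g
 \ \ge\ \frac{1+a}2\,g .
\]
That is, $\Pr[A_i\mid S]\ge qK(x,x_i)$. Given $S$, the events $A_i$ are independent, and an error at $x$ requires all of them to fail.
\end{proof}

\section{Concluding Remarks}

The adaptive expansion preserves accuracy because a sample point away from the margin covers its own cell with a ball that the other class cannot enter. Keeping just one random point from each ball suffices at the same sample size.

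Lemma~\ref{lem:means} is needed only to pay for the cells that straddle the boundary of the cube. The AM--GM inequality alone gives $g\le1-\frac1d\sum_kt_k\le1-v^2\le2(1-v)$. With this estimate in its place, the proof of part (b) goes through with $q=2^{-d}$ and gives $(3\sqrt d/r+2)^d$ instead of $(3\sqrt d/r)^d$.

It remains open whether the loss $2\epsilon$ can be lowered to $\epsilon$ without changing the sample size. When $\Phi_P(r)=\epsilon$, this would require showing that enough of the margin area is classified correctly to offset the errors outside it, which neither proof attempts.

\end{document}
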